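\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[inline]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\gap}{gap}

\title{Sharp Guarantees for Function Encoders:\\
The Worst-Case Generalization Gap of Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function encoder adapts to a new task by ridge regression on $n$ fixed basis functions. For bases bounded by $R$, outputs bounded by $Y$, $m$ samples and regularization $\lambda$, Low et al.\ bound its generalization gap by $\tilde{\mathcal O}(Y^2\kappa/\sqrt m)$, where $\kappa=nR^2/\lambda$. We determine the worst-case gap up to universal constants. At confidence $1-\delta\ge 0.99$, with $t=\min\{m,\log(1/\delta)\}$, it is
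\[
Y^2\biggl(\sqrt{\frac{(1+\kappa)t}{m}}+\frac{\kappa}{m}\Bigl(t+\log\bigl(2+\min\{n,m,\kappa/m\}\bigr)\Bigr)\biggr)
\]
for every $n$, $m$, $\lambda$ and output dimension. The last term improves on both standard analyses of ridge regression: matrix concentration pays a logarithm of the dimension or sample size, and leave-one-out arguments pay $(\kappa/m)^2$. The correct dimension-free cost of weak regularization is $(\kappa/m)\log(\kappa/m)$, in probability and in expectation. The proof rests on a dimension-free bound for the spectral measure of a random principal submatrix in a fixed direction.
\end{abstract}

\section{Introduction}

A predictor that adapts from few samples must balance fit against stability. Weak regularization lets it follow the data, but leaves it uncontrolled in directions that the sample has missed. Strong regularization removes this danger and adds bias. To weigh the two, one needs to know how far the test error can exceed the training error at each level of regularization.

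We study this question for function encoders \citep{ingebrand2025}, which learn neural basis functions offline and fit their coefficients by ridge regression at inference time. Suppose that the $n$ bases are bounded by $R$ and the outputs by $Y$. Given $m$ samples and regularization $\lambda$, set
\begin{equation}\label{eq:params}
\kappa=\frac{nR^2}{\lambda},\qquad \rho=\frac{\kappa}{m},\qquad \ell=\log\bigl(2+\min\{n,m,\rho\}\bigr).
\end{equation}
The main theorem of \citet[Theorem~1]{low2025} bounds the gap, with probability $1-\delta$, by
\begin{equation}\label{eq:source}
2Y^2\,\frac{\kappa+\sqrt\kappa}{\sqrt m}\biggl(2+\sqrt{\frac{\log(1/\delta)}{2}}\biggr).
\end{equation}
Known techniques already lower the leading term from $\kappa/\sqrt m$ to $\sqrt{\kappa/m}$. They leave a second term, which either grows logarithmically with $n$ and $m$ or is at least quadratic in $\rho$. We show that the correct second term is $\rho\ell$.

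We make three contributions:
\begin{enumerate*}[label=(\arabic*)]
\item We prove a high-probability bound with second term $\rho\ell$, under the assumptions of \citet{low2025} and for vector-valued outputs.
\item We prove a matching lower bound for every $n$, $m$, $\lambda$ and every $\delta\le1/100$.
\item We replace the factor $(1+\rho)^2$ in leave-one-out risk bounds by $1+\mathcal O(\rho\ell)$, assuming only a second moment of the outputs, and show that this growth is optimal.
\end{enumerate*}

\section{Related Work}

\textbf{Function encoders: }
\citet{low2025} derive \eqref{eq:source} from Rademacher complexity, and give a PAC-Bayes bound that is larger by a factor $\sqrt n$. Both treat the bases as fixed, and so do we.

\textbf{Smooth losses and stability: }
\citet[Theorem~1]{srebro2010} obtain the right power of $\kappa$ by uniform convergence for smooth losses, with factors of $\log^3m$. \citet{nguyen2026} remove the logarithm from high-probability bounds for uniformly stable algorithms. Their result is optimal for that class, but the standard stability constant of ridge regression \citep{bousquet2002} is of order $Y^2(1+\kappa)\rho$, which is quadratic in $\kappa$.

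\textbf{Random design ridge regression: }
This is the closest line of work. Analyses based on matrix concentration \citep{tropp2012,hsu2014} need $m$ to exceed $\kappa$ times the logarithm of an effective dimension in the worst case. Leave-one-out arguments avoid that logarithm, but they hold in expectation and carry a factor $(1+\rho)^2$ \citep{zhang2003,mourtada2022}, or assume $\rho\lesssim1$ \citep[Theorem~2.2]{vaskevicius2023}. Some of these results adapt to the spectrum of the covariance, which ours do not. Table~\ref{tab:compare} compares the worst-case rates. \citet{vaskevicius2023} also prove two lower bounds for constrained least squares, one by coupon collecting and one by mixing dense and sparse covariates. Our lower bound $\rho\ell$ combines these two ideas for the ridge estimator.

\textbf{Random submatrices and small covers: }
Our upper bound borrows from several areas. We cover a bad event by a family of sets of small total weight, as in Talagrand's conjecture on selector processes \citep{park2024}, but we bound the weight through each index separately. The construction uses Maurey's empirical method, applied to random submatrices by \citet{rudelson2008}, a telescoping argument in the spirit of \citet{vanhandel2018}, and a count of connected sets as in \citet{bilu2006}. We combine it with the hybrid argument of \citet{bennett1997} from quantum query complexity. From the same area we take the idea of reading Fourier support as a record of the coordinates an algorithm has examined \citep{zhandry2019}.

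\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Guarantee & Order of the gap, divided by $Y^2$\\
\midrule
\citet{low2025} & probability $1-\delta$ & $(\kappa+\sqrt\kappa)\sqrt{t/m}$\\
Uniform stability & probability $1-\delta$ & $\varepsilon_0+\kappa\rho t$\\
Smooth losses & probability $1-\delta$ & $\varepsilon_0+(\rho\log^3m)^{1/2}+\rho\log^3m$\\
Matrix concentration & probability $1-\delta$ & $\varepsilon_0+\rho\log(2+\min\{n,m\})$\\
Leave-one-out & expectation & $\rho+\rho^2$\\
\midrule
Theorems~\ref{thm:upper} and~\ref{thm:lower} & probability $1-\delta$ & $\varepsilon_0+\rho\log(2+\min\{n,m,\rho\})$\\
Theorem~\ref{thm:mean} & expectation & $\rho\log(2+\min\{n,m,\rho\})$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates, with $t=\log(1/\delta)\le m$ and $\varepsilon_0=\sqrt{(1+\kappa)t/m}+\rho t$. Rows two to five are our specializations of the cited methods to this setting.}
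\label{tab:compare}
\end{table}

\section{Function Encoders as Ridge Predictors}

Let $\psi_1,\dots,\psi_n:\mathcal X\to\R^d$ be fixed basis functions with $\sup_x\norm{\psi_j(x)}\le R$, and let $\phi(x)=[\psi_1(x),\dots,\psi_n(x)]\in\R^{d\times n}$. Given i.i.d.\ copies $(x_1,y_1),\dots,(x_m,y_m)$ of a pair $(x,y)\in\mathcal X\times\R^d$, define
\[
L(c)=\E\norm{y-\phi(x)c}^2,\qquad \hat L_m(c)=\frac1m\sum_{i=1}^m\norm{y_i-\phi(x_i)c}^2,\qquad \gap(c)=L(c)-\hat L_m(c).
\]
The regularized risks are $F(c)=L(c)+\lambda\norm c^2$ and $\hat F(c)=\hat L_m(c)+\lambda\norm c^2$. The function encoder uses the minimizer $\hat c$ of $\hat F$. We write $\bar c$ for the minimizer of $F$. The parameters $R,Y,\lambda$ are positive, and the model need not be well specified.

Let $\Sigma=\E\,\phi(x)^\top\phi(x)$, let $\hat\Sigma$ be its empirical version, and write $\norm w_A^2=w^\top Aw$. Both objectives are quadratic, so
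\begin{equation}\label{eq:quad}
F(c)-F(\bar c)=\norm{c-\bar c}^2_{\Sigma+\lambda I},\qquad \hat F(c)-\hat F(\hat c)=\norm{c-\hat c}^2_{\hat\Sigma+\lambda I}.
\end{equation}
Unmarked norms are Euclidean or operator norms, and $\norm\cdot_F$ is the Frobenius norm. The letter $C$ and the symbol $\lesssim$ refer to universal constants.

\section{Determining the Worst-Case Generalization Gap}

\subsection{High-Probability Bounds}

With $\kappa,\rho,\ell$ as in \eqref{eq:params}, define
\begin{equation}\label{eq:rate}
t=\min\{m,\log(1/\delta)\},\qquad \varepsilon=\sqrt{\frac{(1+\kappa)t}{m}}+\rho\,(t+\ell).
\end{equation}

\begin{thm}\label{thm:upper}
Assume that $\norm y\le Y$ almost surely. For all $n,m,d\ge1$, $\lambda>0$ and $0<\delta\le1/e$, with probability at least $1-\delta$,
\[
|L(\hat c)-\hat L_m(\hat c)|\le C\,Y^2\varepsilon .
\]
\end{thm}

\begin{thm}\label{thm:lower}
For all $n,m\ge1$, all $\lambda,R,Y>0$ and $0<\delta\le1/100$, there are $n$ scalar basis functions bounded by $R$ and a finitely supported distribution with $|y|\le Y$ such that, with probability at least $\delta$,
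\[
L(\hat c)-\hat L_m(\hat c)\ge Y^2\varepsilon/C .
\]
\end{thm}

Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs. The examples have finitely many inputs, so neural networks can realize their bases. Padding with zeros extends them to every $d$.

The rate has two regimes. For $\rho\le1$ the quantity $\ell$ is bounded, and no logarithm of $n$, $m$ or $\kappa$ appears. For small $\alpha$, the sample size that guarantees a gap of at most $\alpha Y^2$ is therefore of order exactly $(1+\kappa)\log(1/\delta)/\alpha^2$. This is linear in the number of bases, whereas \eqref{eq:source} gives a quadratic requirement. For $\rho\ge2$, the worst case over $n$ and $m$ at fixed confidence is of order $Y^2\rho\log\rho$.

Theorem~\ref{thm:lower} also shows that \eqref{eq:source} needs a small correction. That expression vanishes as $\lambda\to\infty$, while the sampling error $Y^2\sqrt{t/m}$ of the outputs remains. The missing term does not affect its order when $\kappa\ge1$.

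\subsection{Bounds in Expectation}

In expectation, the terms that involve $t$ disappear and the outputs may be unbounded.

\begin{thm}\label{thm:mean}
Assume that $\E\norm y^2<\infty$. For all $n,m,d\ge1$ and $\lambda>0$,
\[
0\le\E\gap(\hat c)\le C\rho\ell\,F(\bar c),\qquad \E F(\hat c)\le(1+C\rho\ell)\,F(\bar c).
\]
Conversely, whenever $\rho$ exceeds a universal constant, some admissible bases and distribution satisfy $\E F(\hat c)\ge\E\gap(\hat c)\ge\rho\ell\,F(\bar c)/C>0$.
\end{thm}

The proof is in Appendix~\ref{app:mean}.

\subsection{Comparing Population and Empirical Norms}

Both upper bounds follow from one inequality.

\begin{prop}\label{prop:key}
Assume that $\E\norm y^2<\infty$. For every deterministic $c_0\in\R^n$ and every $v\ge0$,
\[
\E\Bigl[\norm{\hat c-c_0}_\Sigma^2-C\bigl(1+\rho(\ell+v)\bigr)\norm{\hat c-c_0}^2_{\hat\Sigma+\lambda I}\Bigr]_+\le C(1+\rho)\,e^{-v}F(c_0).
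\]
\end{prop}

Matrix concentration compares these two norms in all directions at once. It must then pay $\log\min\{n,m\}$, because the sample misses some directions. We need the comparison only along $\hat c-c_0$, but this direction depends on the sample. In Appendix~\ref{app:key} we hold out a random subset of a larger sample. The held-out residuals are then the inverse of a random principal submatrix, applied to the restriction of a vector that does not depend on the split. We show that any such vector has exponentially small mass on the low eigenvalues of the submatrix.

\subsection{An Illustrative Example}

A simple task suggests why $\log\rho$ appears. Most data points ask that $k$ coefficients have a large sum. Each coefficient also has a rare data point, with a large feature, that asks it to be zero. Let each rare point occur $\log k$ times on average, so that about one of them is missing from the sample. Ridge regression penalizes the unseen coefficient at least about $\rho$ times less than the others. It therefore keeps that coefficient large as long as $k\lesssim\rho$, and the test error is of order $\rho\log k$. For larger $k$ it spreads the weight over the observed coefficients. Appendix~\ref{app:lower} gives the calculation, and Theorem~\ref{thm:upper} shows that no task produces a larger second term.

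\section{Conclusion \& Future Work}

We have determined the worst-case generalization gap of a function encoder with fixed bounded bases, jointly in the number of bases, the sample size, the regularization and the confidence. The results concern rates. The constant from our covering argument is very large, and a numerically useful one would need a different proof. Other open directions are a version that adapts to the spectrum of $\Sigma$, an extension to other smooth losses, and guarantees for bases trained on the same sample as the coefficients.

\section{Reproducibility Statement}

The appendix proves all of our results. Beyond textbook facts, it uses the matrix Chernoff bound, Bernstein's inequality for vectors and a reverse Chernoff bound. Each is stated where it is applied.

\begin{thebibliography}{99}
\small
\bibitem[Bennett et al.(1997)]{bennett1997} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26(5), 1997.
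\bibitem[Bilu \& Linial(2006)]{bilu2006} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26(5), 2006.
\bibitem[Bousquet \& Elisseeff(2002)]{bousquet2002} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem[Hsu et al.(2014)]{hsu2014} D.~Hsu, S.~M. Kakade, and T.~Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.}, 14(3), 2014.
\bibitem[Ingebrand et al.(2025)]{ingebrand2025} T.~Ingebrand, A.~J. Thorpe, and U.~Topcu. Function encoders: A principled approach to transfer learning in Hilbert spaces. In \emph{ICML}, 2025.
\bibitem[Klein \& Young(2015)]{klein2015} P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 44(4), 2015.
\bibitem[Low et al.(2025)]{low2025} S.~A. Low, Q.~Rommel, K.~S. Miller, A.~J. Thorpe, and U.~Topcu. Function spaces without kernels: Learning compact Hilbert space representations. arXiv:2509.20605, 2025.
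\bibitem[Mourtada \& Rosasco(2022)]{mourtada2022} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
\bibitem[Nguyen-Cung \& Nguyen(2026)]{nguyen2026} T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026. See also arXiv:2608.09870.
\bibitem[O'Donnell(2014)]{odonnell2014} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Park \& Pham(2024)]{park2024} J.~Park and H.~T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Ann. of Math.}, 199(3), 2024.
\bibitem[Rudelson \& Vershynin(2008)]{rudelson2008} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61(8), 2008.
\bibitem[Smale \& Zhou(2007)]{smale2007} S.~Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.}, 26(2), 2007.
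\bibitem[Srebro et al.(2010)]{srebro2010} N.~Srebro, K.~Sridharan, and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem[Tropp(2012)]{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4), 2012.
\bibitem[van Handel(2018)]{vanhandel2018} R.~van Handel. Chaining, interpolation, and convexity. \emph{J. Eur. Math. Soc.}, 20(10), 2018.
\bibitem[Va\v{s}kevi\v{c}ius \& Zhivotovskiy(2023)]{vaskevicius2023} T.~Va\v{s}kevi\v{c}ius and N.~Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli}, 29(1), 2023. Numbering follows arXiv:2009.09304.
\bibitem[Zhandry(2019)]{zhandry2019} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.
\bibitem[Zhang(2003)]{zhang2003} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Comput.}, 15(6), 2003.
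\end{thebibliography}

\appendix

\section{Generalization Bounds}

We replace $\phi$ by $\phi/\sqrt\lambda$ and, when the outputs are bounded, $y$ by $y/Y$. We may thus assume throughout that
\[
\lambda=1,\qquad Y=1,\qquad \norm{\psi_j(x)}^2\le\kappa/n .
\]
The upper bounds use only the consequence $\norm{\phi(x)}_F^2\le\kappa$.

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

We first establish two lemmas. Given matrices $V_1,\dots,V_N\in\R^{d\times n}$, call a set $W\subseteq[N]$ \emph{heavy} if $\norm{\sum_{j\in W}V_j^\top V_j}>1/8$. The first lemma covers the small heavy sets by a family that has little weight at each index.

\begin{lem}\label{lem:cover}
There are universal constants $0<p_0\le e^{-12}$ and $C_1$ with the following property. Let $D\ge2$ and $s\ge C_1\log D$. Suppose that $\sum_jV_j^\top V_j\preceq I$ and $\norm{V_j}_F^2\le1/s$ for all $j$. Then there is a family $\mathcal A$ of nonempty subsets of $[N]$ such that every heavy $W$ with $|W|\le D$ contains a member of $\mathcal A$, and
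\[
\sum_{A\in\mathcal A:\,j\in A}p_0^{|A|}\le e^{-s}\qquad\text{for every }j\in[N].
\]
\end{lem}

\begin{proof}
Set
\[
\gamma=2^{-14},\qquad\beta=\gamma^2/64,\qquad p_0=e^{-2/\beta},\qquad\eta=\frac{\gamma}{2D},\qquad G=\frac{16D}{\eta^2},
\]
and choose $C_1$ so that $s\ge C_1\log D$ implies $e^s\ge8G^4$. In particular $s\ge1$.

\emph{Step 1: a dictionary.}
In every $V_j$, replace the singular values below $1/(4\sqrt D)$ by zero, and use the modified matrices from now on. The hypotheses still hold, and each $V_j^\top V_j$ changes by at most $1/(16D)$ in norm. It therefore suffices to cover the sets $W$ with $|W|\le D$ for which some unit vector $w$ satisfies
\begin{equation}\label{eq:witness}
\sum_{j\in W}\norm{V_jw}^2>1/16 .
\end{equation}
Let $(g_a)_{a\in\mathcal I}$ list, over all $j$, the right singular vectors of $V_j$ with nonzero singular value, scaled to length $s^{-1/2}$. The nonzero squared singular values of $V_j$ are at least $1/(16D)$ and sum to at most $1/s$. Hence
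\begin{equation}\label{eq:dictionary}
\sum_ag_ag_a^\top\preceq16D\,I,\qquad \norm{V_jz}\le\max_a|\langle g_a,z\rangle|\quad\text{for all }j\text{ and }z.
\end{equation}
Define a bipartite graph between $\mathcal I$ and $[N]$ by writing $a\sim j$ if $\norm{V_jg_a}\ge\eta$. We have $\sum_j\norm{V_jg_a}^2\le1$ and $\sum_a\norm{V_jg_a}^2\le16D$, so every degree is at most $G$.

\emph{Step 2: the family and its weight.}
For $\nu\in\mathbb Z^{\mathcal I}$, define the level set
\[
\mathcal E(\nu)=\Bigl\{j:\Bigl\lVert\sum_{a:\,a\sim j}\nu_aV_jg_a\Bigr\rVert\ge\frac{32}{\gamma s}\Bigr\}.
\]
Join two elements of $\mathcal I$ if they have a common neighbor. This graph has degree at most $G^2$, and we call $\nu\ne0$ \emph{connected} if its support is connected in it. Let $\mathcal A$ consist of the sets $A$ for which some connected $\nu$ satisfies
\begin{equation}\label{eq:family}
A\subseteq\mathcal E(\nu),\qquad |A|>\beta\bigl(|\mathcal E(\nu)|+s\norm\nu_1\bigr).
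\end{equation}
For a given $\nu$ with $\norm\nu_1=r$, the sum of $p_0^{|A|}$ over these sets is at most $2^{|\mathcal E(\nu)|}e^{-2|\mathcal E(\nu)|-2sr}\le e^{-2sr}$.

If $j\in\mathcal E(\nu)$, the support of $\nu$ contains one of the at most $G$ neighbors of $j$. At most $G^{4(u-1)}$ connected sets of size $u$ contain a given vertex, since each is traced by a walk of length $2(u-1)$ around a spanning tree. Each such set is the support of $2^u\binom{r-1}{u-1}$ integer vectors with $\norm\nu_1=r$. So at most $(4G^4)^r$ connected vectors have $\norm\nu_1=r$ and $j\in\mathcal E(\nu)$, and
\[
\sum_{A\in\mathcal A:\,j\in A}p_0^{|A|}\le\sum_{r\ge1}(4G^4e^{-2s})^r\le e^{-s}.
\]

\emph{Step 3: choosing a scale.}
Fix $W$ and $w$ as in \eqref{eq:witness}. For $\theta\in\{2^i:i\in\mathbb Z\}$, let
\[
W_\theta=\{j\in W:\norm{V_jw}\ge8\theta\},\qquad Z_\theta=\{j\in[N]:\norm{V_jw}\ge\theta\},
\]
and let $\zeta^\theta$ attain the minimum in
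\[
\Phi(\theta)=\min_{\zeta\in\R^{\mathcal I}}\ \frac12\Bigl\lVert w-\sum_a\zeta_ag_a\Bigr\rVert^2+\theta\norm\zeta_1 .
\]
By first-order optimality, the residual has inner product at most $\theta$ in absolute value with every $g_a$. Thus \eqref{eq:dictionary} gives
\begin{equation}\label{eq:lasso}
\Bigl\lVert V_j\Bigl(w-\sum_a\zeta^\theta_ag_a\Bigr)\Bigr\rVert\le\theta\qquad\text{for all }j.
\end{equation}
Using $\zeta^\theta$ as a candidate at $\theta/2$ shows that $\Phi(\theta)-\Phi(\theta/2)\ge\theta\norm{\zeta^\theta}_1/2$. Since $0\le\Phi\le1/2$, telescoping gives the first of the estimates
\[
\sum_\theta\theta\norm{\zeta^\theta}_1\le1,\qquad
\sum_\theta\theta^2|Z_\theta|\le\frac43\sum_j\norm{V_jw}^2\le\frac43,\qquad
\sum_\theta\theta^2|W_\theta|\ge\sum_{j\in W}\frac{\norm{V_jw}^2}{256}>2^{-12}.
\]
The other two follow by summing over $\theta$ for each $j$. As $7\gamma/3<2^{-12}$, some $\theta$ satisfies
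\begin{equation}\label{eq:scale}
k\coloneqq|W_\theta|>\gamma\bigl(|Z_\theta|+\norm{\zeta^\theta}_1/\theta\bigr).
\end{equation}
Fix this $\theta$, write $\zeta=\zeta^\theta$, and note that $1\le k\le D$.

\emph{Step 4: rounding.}
Let $h=\gamma\theta s/8$. Round each $\zeta_a/h$ to an adjacent integer $\nu_a$, independently and without bias. Then $\E|\nu_a|=|\zeta_a|/h$ and $\operatorname{Var}\nu_a\le|\zeta_a|/h$. With $z=\sum_a(h\nu_a-\zeta_a)g_a$, inequality \eqref{eq:scale} gives
\[
\E\norm z^2\le\frac{h\norm\zeta_1}{s}<\frac{\theta^2k}{8},\qquad \E\norm\nu_1=\frac{\norm\zeta_1}{h}<\frac{8k}{\gamma^2s}.
\]
By Markov's inequality, we can fix an outcome with $\norm z^2\le\theta^2k/2$ and $\norm\nu_1\le16k/(\gamma^2s)$. The set $X=\{j:\norm{V_jz}>\theta\}$ then has at most $k/2$ elements. For every $j$,
\[
h\sum_{a:\,a\not\sim j}|\nu_a|\norm{V_jg_a}\le h\eta\norm\nu_1\le\theta k/D\le\theta .
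\]
Together with \eqref{eq:lasso}, this shows that $\norm{V_jw-h\sum_{a\sim j}\nu_aV_jg_a}\le3\theta$ for $j\notin X$. Since $32h/(\gamma s)=4\theta$, we obtain
\[
W_\theta\setminus X\subseteq\mathcal E(\nu)\subseteq Z_\theta\cup X .
\]
Hence $|W\cap\mathcal E(\nu)|\ge k/2$, while $|\mathcal E(\nu)|+s\norm\nu_1\le k/\gamma+k/2+16k/\gamma^2\le17k/\gamma^2$. In particular $\nu\ne0$ and
\begin{equation}\label{eq:score}
|W\cap\mathcal E(\nu)|>\beta\bigl(|\mathcal E(\nu)|+s\norm\nu_1\bigr).
\end{equation}

Finally, split $\nu$ along the connected components of its support. Each $j$ has neighbors in at most one component, so $\mathcal E(\nu)$ is the disjoint union of the level sets of the pieces. Both sides of \eqref{eq:score} are thus additive over the pieces, and \eqref{eq:score} holds for some connected piece $\nu'$. The set $W\cap\mathcal E(\nu')$ satisfies \eqref{eq:family}, so it belongs to $\mathcal A$.
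\end{proof}

For the second lemma, fix the universal constants $b=\lceil4/p_0\rceil$ and $p=1/b$. Let $B_1,\dots,B_M\subseteq[N]$ be disjoint blocks of size $b$. Choose $\omega_i\in B_i$ uniformly and independently, and let $J=\{\omega_1,\dots,\omega_M\}$. Write $P_W$ for the projection of $(\R^d)^N$ onto the entries in $W$.

Let $U\in\R^{Nd\times n}$ be a deterministic matrix whose row blocks $U_j\in\R^{d\times n}$ satisfy $\norm{U_j}_F^2\le\rho$. Put $T=(I+UU^\top)^{-1}$, and let $T_J$ be the positive definite operator $P_JTP_J$ on the range of $P_J$. For $s>0$ set $\Lambda_s=1+\rho s$. Let $\Pi_s$ be the orthogonal projection of $(\R^d)^N$ onto the span of the eigenvectors of $T_J$ with eigenvalue at most $1/(4\Lambda_s)$.

\begin{lem}\label{lem:spectral}
There is a universal constant $C_2$ such that:
\begin{enumerate}[label=(\roman*)]
\item If $s\ge C_2\log(2+\min\{n,N\})$, then $\PP(\Pi_s\ne0)\le e^{-s/4}$.
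\item If $s\ge C_2\log(2+\rho)$, then $\E\norm{\Pi_sr}^2\le e^{-s/4}\norm r^2$ for every deterministic $r\in(\R^d)^N$.
\end{enumerate}
\end{lem}

Part (i) is ordinary matrix concentration. Part (ii) is the new ingredient, and its hypothesis involves neither $n$ nor $N$.

\begin{proof}
Write $\Lambda=\Lambda_s$ and let $V=U(\Lambda I+U^\top U)^{-1/2}$, with row blocks $V_j$. Then $\sum_jV_j^\top V_j\preceq I$ and $\norm{V_j}_F^2\le\rho/\Lambda\le1/s$. Since $\Lambda\ge1$,
\begin{equation}\label{eq:whiten}
I-VV^\top=\Lambda(\Lambda I+UU^\top)^{-1}\preceq\Lambda T .
\end{equation}
A set $W$ is heavy for these blocks exactly when $\norm{V^\top P_W}^2>1/8$.

\emph{Part (i).}
If $J$ is not heavy, \eqref{eq:whiten} gives $\Lambda T_J\succeq\frac78I$, so $\Pi_s=0$. Suppose that $n\le N$. The matrix Chernoff bound \citep[Theorem~1.1]{tropp2012} implies that independent positive semidefinite $n\times n$ matrices $X_i$ with $\norm{X_i}\le1/s$ and $\sum_i\E X_i\preceq pI$ satisfy $\PP(\norm{\sum_iX_i}\ge a)\le n(ep/a)^{as}$ for $a\ge ep$. With $X_i=V_{\omega_i}^\top V_{\omega_i}$ and $a=1/8$, the set $J$ is heavy with probability at most $ne^{-s}$. If $N<n$, Lemma~\ref{lem:cover} with $D=N$ bounds this probability by $\sum_{A\in\mathcal A}p^{|A|}\le Ne^{-s}$. For large $C_2$, the bound is at most $e^{-s/4}$ in either case.

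\emph{Part (ii).}
Assume that $\norm r=1$. Let $k=\lceil\Lambda s\rceil$ and $D=k+1$. For $s\ge2$ we have $D\le(2+\rho)s^2$. A large $C_2$ therefore makes $(\log D)/s$ smaller than any given constant. Let $\mathcal A$ be the family of Lemma~\ref{lem:cover} for this $D$. With $H=I-T$, define
\[
\xi(\omega)=(P_JH)^kP_Jr=(I-T_J)^kP_Jr .
\]
Let $\E_i$ denote averaging over $\omega_i$. We use the Efron--Stein decomposition \citep[Section~8.3]{odonnell2014}
\[
\xi=\sum_{S\subseteq[M]}\xi_S,\qquad \xi_S=\prod_{i\in S}(1-\E_i)\prod_{i\notin S}\E_i\,\xi .
\]
The components are orthogonal, and $\E\norm{K\xi}^2=\sum_S\E\norm{K\xi_S}^2$ for every deterministic matrix $K$. Expanding the $D$ factors $P_J=\sum_iP_{\{\omega_i\}}$ shows that $\xi_S=0$ when $|S|>D$. Write $J_S=\{\omega_i:i\in S\}$.

\emph{Step 1: $\xi_S$ is nearly supported on $J_S$.}
The entries of $\xi$ outside the blocks vanish. For $j\in B_i$, the $j$th entry has the form $\xi^{(j)}=\one\{\omega_i=j\}f$, where $f$ does not depend on $\omega_i$. So $\xi_S^{(j)}=(\one\{\omega_i=j\}-p)f_{S\setminus\{i\}}$ whenever $i\in S$. Moreover, $j\in J_S$ exactly when $i\in S$ and $\omega_i=j$. Hence
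\[
\sum_S\E\bigl[\one\{j\in J_S\}\norm{\xi_S^{(j)}}^2\bigr]=p(1-p)^2\,\E\norm f^2=(1-p)^2\,\E\norm{\xi^{(j)}}^2 .
\]
Summing over $j$ and subtracting from $\E\norm\xi^2$ gives
\begin{equation}\label{eq:support}
\sum_S\E\norm{(I-P_{J_S})\xi_S}^2\le2p\,\E\norm\xi^2 .
\end{equation}

\emph{Step 2: sensitivity.}
Let $r_a(\omega)=(HP_J)^ar$, so that $\norm{r_a}\le1$. For another outcome $\omega'$, with set $J'$, telescoping gives
\[
\xi(\omega')-\xi(\omega)=\sum_{a=0}^k(P_{J'}H)^{k-a}(P_{J'}-P_J)\,r_a(\omega).
\]
Define $q_i(\omega)=D\sum_{a=0}^k\norm{P_{B_i}r_a(\omega)}^2$. Then $\sum_iq_i(\omega)\le D^2$. If $\omega$ and $\omega'$ agree outside $S_0\subseteq[M]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hybrid}
\norm{\xi(\omega')-\xi(\omega)}^2\le\sum_{i\in S_0}q_i(\omega).
\end{equation}

\emph{Step 3: $J_S$ is rarely heavy.}
Let $A\subseteq[N]$ be nonempty and put $S_0=\{i:B_i\cap A\ne\varnothing\}$. We claim that
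\begin{equation}\label{eq:spread}
\sum_S\E\bigl[\one\{A\subseteq J_S\}\norm{\xi_S}^2\bigr]\le(4p)^{|A|}\sum_{i\in S_0}\E q_i .
\end{equation}
The left side vanishes unless $A$ consists of one element from each block indexed by $S_0$. In that case, $A\subseteq J_S$ means that $S\supseteq S_0$ and $J_{S_0}=A$. The components with $S\supseteq S_0$ remain orthogonal when $(\omega_i)_{i\in S_0}$ is fixed, because any two such sets differ outside $S_0$. Their sum is $\tilde\xi=\prod_{i\in S_0}(1-\E_i)\xi$. So the left side of \eqref{eq:spread} equals
\[
p^{|A|}\,\E\bigl[\norm{\tilde\xi}^2\bigm|J_{S_0}=A\bigr].
\]
Now fix the coordinates outside $S_0$. The operator $\prod_{i\in S_0}(1-\E_i)$ annihilates constants and increases the supremum norm by a factor of at most $2^{|A|}$. Take any $\omega$ with the fixed outside coordinates and subtract the constant $\xi(\omega)$. By \eqref{eq:hybrid}, we get $\norm{\tilde\xi(\omega')}^2\le4^{|A|}\sum_{i\in S_0}q_i(\omega)$ for every $\omega'$ with the same outside coordinates. Choose $\omega'$ to select $A$ on $S_0$ and average over $\omega$. This proves \eqref{eq:spread}.

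Only sets with $|S|\le D$ contribute to $\xi$, and $4p\le p_0$. Lemma~\ref{lem:cover} and \eqref{eq:spread} therefore give
\begin{equation}\label{eq:rare}
\sum_S\E\bigl[\one\{J_S\text{ heavy}\}\norm{\xi_S}^2\bigr]
\le\sum_i\E q_i\sum_{j\in B_i}\ \sum_{A\in\mathcal A:\,j\in A}(4p)^{|A|}\le bD^2e^{-s}.
\end{equation}

\emph{Step 4: the spectral measure.}
If $W$ is not heavy, every vector $z$ satisfies $\norm{V^\top z}^2\le\frac14\norm z^2+2\norm{(I-P_W)z}^2$. If $W$ is heavy, we still have $\norm{V^\top z}\le\norm z$. Apply these bounds with $z=\xi_S$ and $W=J_S$. By \eqref{eq:support} and \eqref{eq:rare},
\[
\E\norm{V^\top\xi}^2=\sum_S\E\norm{V^\top\xi_S}^2\le\bigl(\tfrac14+4p\bigr)\E\norm\xi^2+bD^2e^{-s}.
\]
Since $p\le1/16$, \eqref{eq:whiten} yields $\Lambda\,\E[\xi^\top T\xi]\ge\frac12\E\norm\xi^2-bD^2e^{-s}$.

Let $\mu$ be the expected spectral measure of $T_J$ at the vector $P_Jr$. It is supported on $(0,1]$, has mass at most one, and gives mass $\E\norm{\Pi_sr}^2$ to $(0,1/(4\Lambda)]$. The last inequality reads
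\[
\int(1-\tau)^{2k}\bigl(\tfrac12-\Lambda\tau\bigr)\,d\mu(\tau)\le bD^2e^{-s}.
\]
For $\tau\le1/(4\Lambda)$ we have $1-\tau\ge e^{-4\tau/3}$, so the integrand is at least $\frac14e^{-2k/(3\Lambda)}$. It is nonnegative up to $\tau=1/(2\Lambda)$, and at least $-\Lambda e^{-k/\Lambda}$ beyond that point. As $s\le k/\Lambda\le s+1$ and $\Lambda\le D$,
\[
\E\norm{\Pi_sr}^2\le4e^{2(s+1)/3}(bD^2+\Lambda)e^{-s}\le16\,bD^2e^{-s/3}\le e^{-s/4}
\]
when $C_2$ is large enough.
\end{proof}

We can now prove the proposition.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write $\Delta=\hat c-c_0$. If $m<b$, then $\norm\Delta_\Sigma^2\le\kappa\norm\Delta^2\le b\rho\norm\Delta^2$. Since $\ell\ge\log2$, the positive part vanishes for large $C$. Assume from now on that $m\ge b$.

Let $M=\lfloor m/b\rfloor\ge m/(2b)$ and $N=m+M\le2m$. Draw $N$ i.i.d.\ data points and, independently, a set $J$ as above. Compute $\hat c$, $\hat\Sigma$ and $\hat F$ from the $m$ points outside $J$, which form an i.i.d.\ sample. Define
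\[
U_j=\frac{\phi(x_j)}{\sqrt m},\qquad \mathbf y=\Bigl(\frac{y_j}{\sqrt m}\Bigr)_{j\le N},\qquad \tilde{\mathbf y}=\mathbf y-Uc_0,\qquad r=T\mathbf y,\qquad Q=\norm{\tilde{\mathbf y}}^2+\norm{c_0}^2 .
\]
None of these depends on $J$. We have $\norm{U_j}_F^2\le\rho$ and $\E Q\le2F(c_0)$. Recall that, for every vector $\mathbf a$,
\begin{equation}\label{eq:variational}
\mathbf a^\top T\mathbf a=\min_w\bigl\{\norm{\mathbf a-Uw}^2+\norm w^2\bigr\},
\end{equation}
and that the residual $\mathbf a-Uw$ at the minimizer is $T\mathbf a$. Let $z=P_JU\Delta$. Use \eqref{eq:variational} with $(\mathbf a,w)=(\mathbf y,c_0)$ and with $(\mathbf a,w)=(z,\Delta)$. Together with \eqref{eq:quad}, this gives
\begin{equation}\label{eq:energy}
\norm r^2\le\mathbf y^\top T\mathbf y\le Q,\qquad z^\top Tz\le\norm\Delta^2_{\hat\Sigma+I}\le\hat F(c_0)\le Q .
\end{equation}

Next we derive the classical formula for the held-out residual $f=P_J(\mathbf y-U\hat c)$. The vector $\mathbf y-f$ agrees with $\mathbf y$ outside $J$ and with $U\hat c$ on $J$. So $\hat c$ is the minimizer in \eqref{eq:variational} for $\mathbf a=\mathbf y-f$, and the residual $T(\mathbf y-f)$ vanishes on $J$. Hence $T_Jf=P_Jr$, and
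\begin{equation}\label{eq:holdout}
z=P_J\tilde{\mathbf y}-f=P_J\tilde{\mathbf y}-T_J^{-1}P_Jr .
\end{equation}

Let $s=C_3\ell+5v$ for a large universal $C_3$. For $u\in\{s,s+1,\dots\}$, put $z_u=(\Pi_u-\Pi_{u+1})z$. Since $T_J$ is positive definite, $\Pi_u=0$ for large $u$, and
\begin{equation}\label{eq:shells}
\norm z^2\le4\Lambda_s\,z^\top Tz+\sum_u\norm{z_u}^2 .
\end{equation}
On the range of $\Pi_u-\Pi_{u+1}$, the eigenvalues of $T_J$ exceed $1/(4\Lambda_{u+1})$. From \eqref{eq:energy} and \eqref{eq:holdout}, respectively, we get
\[
\norm{z_u}^2\le4\Lambda_{u+1}Q\,\one\{\Pi_u\ne0\},\qquad
\norm{z_u}^2\le2\norm{\Pi_u\tilde{\mathbf y}}^2+32\Lambda_{u+1}^2\norm{\Pi_ur}^2 .
\]
Condition on the $N$ data points, write $\E_J$ for the average over $J$, and note that $\Lambda_{u+1}\le(1+\rho)(u+1)$. If $\min\{n,m\}\le\rho$, the first bound and Lemma~\ref{lem:spectral}(i) give
\[
\E_J\norm{z_u}^2\le4(1+\rho)(u+1)e^{-u/4}Q .
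\]
Otherwise $\ell=\log(2+\rho)$, so $1+\rho\le e^{u/C_3}$. The second bound and Lemma~\ref{lem:spectral}(ii) then give
\[
\E_J\norm{z_u}^2\le34(1+\rho)\,e^{u/C_3}(u+1)^2e^{-u/4}Q .
\]
As $u\ge C_3\log2$, both right sides are at most $(1+\rho)e^{-u/5}Q$ for large $C_3$. We sum over $u$ in \eqref{eq:shells} and use \eqref{eq:energy} to obtain
\[
\E\bigl[\norm z^2-4\Lambda_s\norm\Delta^2_{\hat\Sigma+I}\bigr]_+\le6(1+\rho)e^{-s/5}\,\E Q\le12(1+\rho)e^{-v}F(c_0).
\]
Given $J$ and the points outside $J$, the $M$ held-out points are fresh i.i.d.\ samples. The conditional mean of $\norm z^2$ is thus $(M/m)\norm\Delta_\Sigma^2\ge\norm\Delta_\Sigma^2/(2b)$. By Jensen's inequality,
\[
\E\bigl[\norm\Delta_\Sigma^2-8b\Lambda_s\norm\Delta^2_{\hat\Sigma+I}\bigr]_+\le24b(1+\rho)e^{-v}F(c_0).
\]
This is the claim, because $\Lambda_s\lesssim1+\rho(\ell+v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

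We record two facts that also serve in Appendix~\ref{app:mean}. Let $\Delta=\hat c-\bar c$. Since $\gap=F-\hat F$, \eqref{eq:quad} gives
\begin{equation}\label{eq:decomp}
\gap(\hat c)=\gap(\bar c)+\norm\Delta^2_{\Sigma+I}+\norm\Delta^2_{\hat\Sigma+I}.
\end{equation}
Let $\tilde y=y-\phi(x)\bar c$ and $g=\frac1m\sum_i\phi(x_i)^\top\tilde y_i-\E\,\phi(x)^\top\tilde y$. The normal equations give $\E\,\phi(x)^\top\tilde y=\bar c$ and $(\hat\Sigma+I)\Delta=g$. Hence
\begin{equation}\label{eq:grad}
\norm\Delta^2\le\norm\Delta^2_{\hat\Sigma+I}\le\norm g^2 .
\end{equation}
We also use Bernstein's inequality for vectors \citep[Lemma~2]{smale2007}. If $X_1,\dots,X_m$ are i.i.d.\ in a Hilbert space with $\norm{X_1}\le B$ and $\E\norm{X_1}^2\le\sigma^2$, then with probability at least $1-\delta'$,
\begin{equation}\label{eq:bernstein}
\Bigl\lVert\frac1m\sum_iX_i-\E X_1\Bigr\rVert\le\frac{2B\log(2/\delta')}{m}+\sqrt{\frac{2\sigma^2\log(2/\delta')}{m}} .
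\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Comparison with $c=0$ gives $F(\bar c)\le F(0)\le1$, $\hat L_m(\hat c)\le1$ and $\norm{\hat c}^2_{\hat\Sigma+I}\le1$. Therefore
\begin{equation}\label{eq:crude}
|\gap(\hat c)|\le2+2\norm{\hat c}_\Sigma^2\le2(1+\kappa).
\end{equation}
If $t=m$, then $\varepsilon\ge1+\kappa$ and we are done. Assume that $1\le t=\log(1/\delta)<m$.

Let $c_0\in\{0,\bar c\}$ and apply Proposition~\ref{prop:key} with $v=t+1/\rho$. Since $(1+\rho)e^{-1/\rho}\le\rho$, its right side is at most $C\rho\delta$. By Markov's inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:transfer}
\norm{\hat c-c_0}_\Sigma^2\lesssim\bigl(1+\rho(t+\ell)\bigr)\norm{\hat c-c_0}^2_{\hat\Sigma+I}+\rho .
\end{equation}
If $\rho(t+\ell)\ge1$, take $c_0=0$. Then \eqref{eq:crude} and \eqref{eq:transfer} give $|\gap(\hat c)|\lesssim\rho(t+\ell)\le\varepsilon$.

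If $\rho(t+\ell)<1$, take $c_0=\bar c$. We have $\norm{\tilde y}\le1+\sqrt\kappa$ and $\E\norm{\tilde y}^2\le1$, and in this case $(1+\kappa)t/m\le2$. Apply \eqref{eq:bernstein} with $\delta'=\delta/3$ twice: to $\norm{\tilde y}^2$, with $B=\sigma^2=2(1+\kappa)$, and to $\phi(x)^\top\tilde y$, with $B=\sqrt{2\kappa(1+\kappa)}$ and $\sigma^2=\kappa$. With probability at least $1-2\delta/3$,
\[
|\gap(\bar c)|\lesssim\sqrt{(1+\kappa)t/m},\qquad\norm g^2\lesssim\rho t .
\]
When \eqref{eq:transfer} also holds, \eqref{eq:grad} shows that the last two terms of \eqref{eq:decomp} are $\lesssim\rho t$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with a standard estimate for binomial lower tails.

\begin{lem}\label{lem:binomial}
Let $0<q\le1/2$ and $0<\delta\le1/100$, and let $m\hat q$ be binomial with parameters $m$ and $q$. With probability at least $\delta$, we have $q-\hat q\ge\min\{q,\frac1{60}\sqrt{qt/m}\}$.
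\end{lem}

\begin{proof}
Let $u=\log(1/\delta)\ge t$. If $mq\le u/2$, then $\PP(\hat q=0)\ge e^{-2mq}\ge\delta$. Assume that $mq>u/2$, so that also $mq>2$.

The reverse Chernoff bound of \citet{klein2015} states that $\PP(\hat q\le(1-\alpha)q)\ge e^{-9\alpha^2mq}$ whenever $\alpha,q\in(0,1/2]$ and $\alpha^2mq\ge3$. If $u\ge27$, the choice $\alpha=\sqrt{u/(9mq)}$ proves the claim.

If $u<27$, let $Z=m(q-\hat q)$ and $\sigma^2=\E Z^2\ge mq/2\ge1$. Then $\E Z^4\le3\sigma^4+\sigma^2\le4\sigma^4$, and H\"older's inequality gives $\E Z_+=\frac12\E|Z|\ge\sigma/4$. By the Paley--Zygmund inequality, $\PP(Z\ge\sigma/8)\ge1/64\ge\delta$. Finally, $\sigma/8\ge\sqrt{mqu}/60$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $1\le t\le m$ and $\varepsilon\le\sqrt{t/m}+\sqrt{\rho t}+\rho t+\rho\ell$. It suffices to attain each term up to a constant, and then to use the example for the largest one.

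The discrete cosine basis of $\R^n$ is orthonormal and has entries of size at most $\sqrt{2/n}$. For $k\le n$, use $k$ of its vectors to embed $\R^k$ isometrically in $\R^n$. This does not change the predictions of ridge regression. It maps every $z$ with $\norm z_1^2\le\kappa'\coloneqq\kappa/2$ to a vector with entries of size at most $\sqrt{\kappa/n}$. We may therefore use any such $z$ as a feature vector.

\emph{The term $\sqrt{t/m}$.}
Take $z=0$ and $y$ uniform on $\{0,1\}$. The gap is $\frac12-\frac1m\sum_iy_i$, and Lemma~\ref{lem:binomial} applies with $q=1/2$. If $\kappa'<72$, then $\varepsilon\lesssim\sqrt{t/m}$ and we are done. Assume from now on that $\kappa'\ge72$.

\emph{The terms $\rho t$ and $\sqrt{\rho t}$.}
Take $k=1$. Let $(z,y)=(\sqrt{\kappa'},0)$ with probability $q$, and $(z,y)=(1,1)$ otherwise. If $\hat q$ is the sample frequency of the first point, then
\[
\hat c=\frac{1-\hat q}{2-\hat q+\kappa'\hat q},\qquad\gap(\hat c)=(q-\hat q)\bigl(\kappa'\hat c^2-(1-\hat c)^2\bigr).
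\]
For $q=t/(2m)$, the event $\hat q=0$ has probability at least $e^{-t}\ge\delta$. On it the gap is $q(\kappa'-1)/4\gtrsim\rho t$. This also attains $\sqrt{\rho t}$ when $\rho t\ge1$.

When $\rho t<1$, we attain $\sqrt{\rho t}$ with $q=1/\kappa'$. On the event of Lemma~\ref{lem:binomial} we have $\hat q\le q$, so $1/6\le\hat c\le1$. The gap is then at least $(q-\hat q)\kappa'/72\gtrsim\min\{1,\sqrt{\rho t}\}=\sqrt{\rho t}$.

\emph{The term $\rho\ell$.}
Let $k=\lfloor\min\{n,m,\rho\}^{1/2}\rfloor$. We may assume that $k$ exceeds a large universal constant, since otherwise $\rho\ell\lesssim\rho t$. Define $q$ by $(1-q)^m=1/k$. Then
\[
\frac{\log k}{2m}\le q\le\frac{\log k}{m},\qquad kq\le\frac{\log k}{k}\le\frac1{100}.
\]
Let $e_1,\dots,e_k$ be the standard basis of $\R^k$. Give probability $q$ to each of the $k$ rare points $(\sqrt{\kappa'}e_a,0)$, and the remaining probability to the common point $(e_1+\dots+e_k,1)$. The common point is admissible because $k^2\le\rho\le\kappa'$.

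Let $N_a$ count the occurrences of the $a$th rare point, and let $Z=|\{a:N_a=0\}|$. Then $\E Z=1$ and $\E[Z(Z-1)]=k(k-1)(1-2q)^m\le1$. So $\PP(Z\ge1)\ge(\E Z)^2/\E Z^2\ge1/2$ and $\PP(Z\ge4)\le1/12$. By Markov's inequality, the sample frequency $\hat\pi$ of the common point is below $1/2$ with probability at most $1/50$. The event $\{1\le Z\le3,\ \hat\pi\ge1/2\}$ thus has probability greater than $1/3$.

With $w_a=1+\rho N_a/2$, the empirical objective and its minimizer are
\[
\hat F(c)=\hat\pi\Bigl(1-\sum_ac_a\Bigr)^2+\sum_aw_ac_a^2,\qquad
\hat c_a=\frac{1/w_a}{1/\hat\pi+\sum_{a'}1/w_{a'}} .
\]
On our event, $\sum_{a'}1/w_{a'}\le3+2k/\rho\le4$. Hence $\hat c_a\ge1/6$ for an index with $N_a=0$, and
\[
\gap(\hat c)\ge\frac{q\kappa'}{36}-1\ge\frac{\rho\log k}{144}-1\gtrsim\rho\ell .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

\begin{proof}
Neither \eqref{eq:decomp} nor \eqref{eq:grad} requires bounded outputs. We have $\E\norm g^2\le\rho F(\bar c)$, and $\norm\Delta^2_{\hat\Sigma+I}\le\hat F(\bar c)$ by \eqref{eq:quad}. Therefore
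\[
\E\norm\Delta^2\le\E\norm\Delta^2_{\hat\Sigma+I}\le\min\{1,\rho\}F(\bar c).
\]
Proposition~\ref{prop:key} with $c_0=\bar c$ and $v=1/\rho$ gives
\[
\E\norm\Delta_\Sigma^2\lesssim(2+\rho\ell)\min\{1,\rho\}F(\bar c)+\rho F(\bar c)\lesssim\rho\ell\,F(\bar c).
\]
Since $\E\gap(\bar c)=0$, the bounds on $\E\gap(\hat c)$ follow from \eqref{eq:decomp}. The bound on $\E F(\hat c)$ follows from \eqref{eq:quad}.

For the converse, take the example of Theorem~\ref{thm:lower} with $\delta=1/100$. Its gap is always at least $-1$, and it is at least $\rho\ell/C$ with probability at least $1/100$. For large $\rho$ this gives $\E\gap(\hat c)\gtrsim\rho\ell$. It remains to note that $F(\hat c)\ge\gap(\hat c)$, and that $0<F(\bar c)\le1$ because $y$ is bounded by one and is not almost surely zero.
\end{proof}

\end{document}
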